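\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{A First-Order Transition at the Counting Bound for\\ Blind Calibration with Gauss--Bernoulli Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the blind calibration of an $M\times N$ Gaussian matrix from $P$ Gauss--Bernoulli signals of density $\rho$, when $M/N\to\alpha$, $P/N\to\pi$ and $0<\rho<\alpha<1$. Krzakala, M\'ezard and Zdeborov\'a predicted that the noiseless Bayes error jumps to zero at the counting bound $\pi^*=\alpha/(\alpha-\rho)$, using a replica formula that is no longer believed to be exact. We prove that the jump occurs for every finite matrix uncertainty $\eta>0$. The main step is a lower bound on the error that is uniform over $\pi<\pi^*$. For the matrix it survives a small multiple of $N^2$ bits of arbitrary advice, so it also applies to dictionary learning. The counting bound turns out to be very sensitive to noise: for finite $\eta$ and a small noise variance $\Delta$, the sample ratio needed to reach a small fixed error is $\pi^*+\Theta(1/\log(1/\Delta))$. Finally, we show that the finite-size error of order $\eta/N$, observed for message passing at small $\eta$, is shared by every estimator.
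\end{abstract}

\section{Introduction}
Counting unknowns and equations tells us when a sparse matrix decomposition cannot be unique. It says much less about approximate recovery. If only a tiny fraction of the equations is missing, one could hope to pay only a tiny error, as one does in a linear Gaussian model. We show that this hope fails in the blind calibration model of \cite{KMZ}, however good the initial knowledge of the matrix is.

Let $F$ be an $M\times N$ matrix with iid standard Gaussian elements. Let $S$ contain each position of an $N\times P$ matrix independently with probability $\rho$. The signal matrix is $X_{il}=g_{il}\mathbf 1\{(i,l)\in S\}$, with iid standard Gaussian $g_{il}$. One observes
\begin{equation}
Y=\frac{FX}{\sqrt N}+\sqrt\Delta\,Z,\qquad F'=\frac{F+\sqrt\eta\,W}{\sqrt{1+\eta}},
\end{equation}
where $Z$ and $W$ are independent standard Gaussian matrices. The case $\eta=\infty$, in which $F'$ is useless, is dictionary learning. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mmse(U|V)=\EE|U-\EE[U|V]|^2$. The Bayes errors are
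\begin{equation}
D=\frac{\mmse(F|Y,F')}{MN},\qquad E=\frac{\mmse(X|Y,F')}{NP}.
\end{equation}
Both are nondecreasing in $\Delta$ and $\eta$, and nonincreasing in $P$. Throughout, $M/N\to\alpha$ and $P/N\to\pi$, with $0<\rho<\alpha<1$. The limit $N\to\infty$ is always taken first. The expected number of unknowns minus the number of equations is $(\delta+o(1))N^2$, where
\[
\delta=\alpha+\rho\pi-\alpha\pi=(\alpha-\rho)(\pi^*-\pi),\qquad \pi^*=\frac{\alpha}{\alpha-\rho}.
\]

\subsection{Related works}
The replica computations of \cite{KMZ,SK,KKMSZ} place the noiseless transition at $\pi^*$. In \cite{KMZ} the error is predicted to jump there, even for small $\eta$. That paper also reports that its message passing algorithm stops at an error roughly proportional to $\eta/N$, and asks whether this can be reduced. Maillard et al.\ \cite{MKMZ} later argued that these computations neglect relevant correlations and are not asymptotically exact. For a symmetric model, Barbier et al.\ \cite{BCKO} give numerical evidence of a factorization transition, and prove that discrete priors behave differently from Gaussian ones at low noise.

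Rigorous works on identifiability give sufficient numbers of samples. Examples are $O(N\log N)$ for square dictionaries \cite{SWW}, and combinatorially many for overcomplete ones \cite{HS,GH}. The minimax lower bounds of \cite{JEG} concern worst-case dictionaries and do not locate a threshold in $P/N$. We know of no earlier lower bound for the present model that stays positive as $\pi\uparrow\pi^*$, or that applies above $\pi^*$ with a constant independent of $\Delta$.

When $F$ is known, the problem is compressed sensing. There the counting bound is the threshold for noise stability \cite{WV}, and first-order transitions can be read from a replica formula \cite{KMSSZ} that has been proved \cite{RP}. Our argument needs no formula for the free energy.

\subsection{Main results}
Our main result is the following lower bound.

\begin{theorem}\label{th:low}
There are $c,\eta_0>0$, depending only on $\alpha$ and $\rho$, with the following property. Let $\eta\in(0,\infty]$, $\bar\eta=\min(\eta,\eta_0)$ and $\Sigma=\bar\eta\log^3(1/\bar\eta)$. Assume either
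\begin{itemize}
\item[(i)] $\pi<\pi^*$ and $\Delta\ge0$, or
\item[(ii)] $0<\Delta\le\bar\eta^5$ and $0\le(\pi-\pi^*)\log(1/\Delta)\le c\,\Sigma$.
\end{itemize}
Then
\begin{equation}\label{eq:low}
\liminf_{N\to\infty}\ \min(D,E)\ \ge\ c\,\bar\eta^2\,\Sigma .
\end{equation}
The bound on $D$ still holds if the estimator also receives any discrete random variable of entropy at most $c\,\Sigma N^2$. Moreover, let $D_*(\eta)=\lim_{\pi\uparrow\pi^*}\limsup_N D$ at $\Delta=0$. Then for $\eta\le\eta_0$,
\begin{equation}\label{eq:area}
\int_{\eta^2}^{\eta}\frac{D_*(y)}{y^2}\,dy\ \ge\ c\,\eta\log^3(1/\eta).
\end{equation}
\end{theorem}

The advice may be the best signed permutation of the columns of an estimate, so the theorem is meaningful for dictionary learning. It may also be the index of the best element of a list. Thus even a list of $e^{c\Sigma N^2}$ dictionaries, computed from the data, does not approximate $F$ in mean square.

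Inequality (\ref{eq:area}) shows that $D_*(\eta)$ is not $o(\eta^2\log^3(1/\eta))$ as $\eta\to0$. This is the order suggested by the state evolution of \cite{KMZ}, whose formal expansion at $\pi^*$ gives $D/\eta\asymp\sqrt D\log^{3/2}(1/D)$. We do not prove a matching upper bound on $D_*$.

The second result shows that the scale $1/\log(1/\Delta)$ in Theorem~\ref{th:low} is the right one.

\begin{theorem}\label{th:up}
For every $\eta\in(0,\infty)$ and $\varepsilon>0$ there is $R=R(\alpha,\rho,\eta,\varepsilon)$ such that, if $0<\Delta\le e^{-R}$ and $(\pi-\pi^*)\log(1/\Delta)\ge R$, then $\limsup_N\max(D,E)\le\varepsilon$.
\end{theorem}

Fix $\eta\in(0,\infty)$. At $\Delta=0$ the errors tend to zero for all $\pi>\pi^*$, by monotonicity in $\Delta$, and they obey (\ref{eq:low}) for all $\pi<\pi^*$. The transition is therefore of first order. Next, let $\pi_\varepsilon(\Delta)$ be the infimum of the ratios $\pi$ for which $\limsup_N D\le\varepsilon$. For $0<\varepsilon<c\bar\eta^2\Sigma$ and all small $\Delta>0$,
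\begin{equation}
\pi^*+\frac{c\,\Sigma}{\log(1/\Delta)}\ \le\ \pi_\varepsilon(\Delta)\ \le\ \pi^*+\frac{R}{\log(1/\Delta)} .
\end{equation}
So a noise that is exponentially small in $1/(\pi-\pi^*)$ already cancels the benefit of being above the counting bound.

The third result holds at every finite size.

\begin{theorem}\label{th:floor}
For all $M,N,P\ge1$, $\Delta\ge0$ and $\eta\in(0,\infty)$,
\[
D\ge\frac{(1-1/M)\,\eta}{M+2\eta(M+\rho P)},\qquad
E\ge\frac{(\rho-3/P)\,\eta}{M+2\eta(M+\rho P)} .
\]
\end{theorem}

For small $\eta$ the first bound is close to $\eta/(\alpha N)$. The order of the finite-size error reported in \cite{KMZ} is thus optimal in that regime.

The mechanism behind Theorem~\ref{th:low} is the following. Suppose that every element of $F$ and $X$ is already known to accuracy $\sigma$. Delete from $X$ the nonzero elements smaller than $\tau$. This makes the support more probable by a factor $\exp(cN^2\tau\log(1/\sigma))$, and leaves a residual of variance about $\tau^3$ in each measurement. Near $\pi^*$, absorbing this residual costs only a factor $\exp(CN^2\tau^{3/2}/\sigma)$. The gain wins until $\tau\asymp\sigma^2\log^2(1/\sigma)$, so the posterior cannot concentrate at the truth. Section~\ref{sec:jac} proves the spectral estimates that control the cost. Sections~\ref{sec:low}, \ref{sec:up} and \ref{sec:floor} prove the three theorems.

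\section{Asymptotic analysis of the Jacobian}\label{sec:jac}

\subsection{Notation and standard facts}
The constants $c,C>0$ depend only on $\alpha$ and $\rho$, and may change from line to line. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with all other parameters fixed. We write $\delta_\pm=\max(\pm\delta,0)$. All lemmas assume
\begin{equation}\label{eq:range}
(1+\pi^*)/2\le\pi\le\pi^*+1 ,
\end{equation}
so that $\pi>1$. Put $\rho'=(\rho+\alpha)/2$. We use four standard facts.
\begin{itemize}
\item[(F1)] With probability $1-e^{-cN}$, the $M$ singular values of $F$ and the $N$ singular values of $X$ lie in $[c\sqrt N,C\sqrt N]$ \cite{RV}. The norms of these matrices, divided by $\sqrt N$, have bounded moments of every order. Exceptional events of this kind therefore affect only the $o(\cdot)$ terms below.
\item[(F2)] For a fixed subspace of $\RR^N$ of dimension at most $\rho'N+1$, we have $|Fx|\ge c\sqrt N|x|$ on that subspace, except with probability $4^{-N}$ \cite{CD}.
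\item[(F3)] If $\zeta$ has independent centered entries with fourth moments at most $3$, then $\Var(\zeta^TB\zeta)\le6|B|^2$ for every matrix $B$.
\item[(F4)] If $p$ is a nonzero polynomial of degree at most $d$ in Gaussian variables, then $\PP(|p|^{1/d}\le u\,\EE|p|^{1/d})\le Cu$ for all $u>0$, with an absolute constant $C$ \cite{CW}.
\end{itemize}

Let $\theta=(F,X)$ and $\mu(\theta)=FX/\sqrt N$. The \emph{active} coordinates of a support $S$ are all the elements of $F$ and the elements of $X$ in $S$. Their number is $n_S=MN+|S|$. The Jacobian of $\mu$ in these coordinates is
\[
J(A,B)=(AX+FB)/\sqrt N,\qquad B\text{ supported on }S,
\]
and $\mu(\theta+u)=\mu(\theta)+Ju+\mu(u)$. Let $f_i$ be column $i$ of $F$ and $x_i\in\RR^P$ row $i$ of $X$. The operator $K=JJ^T$ acts on $M\times P$ matrices $z$, whose columns we denote by $z_l$. It is a sum of $N$ iid terms:
\begin{equation}\label{eq:K}
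K=\sum_{i=1}^N K_i,\qquad
N\langle z,K_iz\rangle=|zx_i|^2+\sum_{l:(i,l)\in S}(f_i\cdot z_l)^2 .
\end{equation}
Define
\[
G_t=(K+t^2)^{-1},\qquad Q_t=(1+J^TJ/t^2)^{-1}=1-J^TG_tJ,\qquad \Lambda(t)=\tfrac12\log\det(K+t^2).
\]
Since $JJ^T$ and $J^TJ$ have the same nonzero eigenvalues,
\begin{equation}\label{eq:index}
\tr Q_t-t^2\tr G_t=n_S-MP .
\end{equation}

\subsection{Density of small singular values}
The first lemma says that, apart from those forced to vanish by counting, only a fraction $Ct$ of the singular values of $J$ lie below $t$.

\begin{lemma}\label{lem:dens}
For fixed $t\in(0,1]$,
\[
\EE\tr Q_t\le(\delta_++Ct+o(1))N^2,\qquad t^2\,\EE\tr G_t\le(\delta_-+Ct+o(1))N^2 .
\]
There is also a deterministic $q\le C(\delta_++t)+o(1)$ such that $\EE\big[\,|(Q_t)_{ee}-q|\ \big|\ e\in S\big]\to0$ for each position $e$ of $X$.
\end{lemma}

\begin{IEEEproof}
Let $\bar f_i$ be the point of the unit ball closest to $f_i/\sqrt N$. For $e=(i,l)$, let $w_e$ be the matrix whose column $l$ is $\bar f_i$ and whose other columns vanish. As $\alpha<1$, no $f_i$ is truncated, except with probability $e^{-cN}$. Then $w_e$ is the column of $J$ indexed by $e$, whenever $e\in S$.

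Condition on $e\notin S$ and put
\begin{equation}\label{eq:var}
a=\langle w_e,G_tw_e\rangle=\max_z\big\{2\langle w_e,z\rangle-t^2|z|^2-\langle z,Kz\rangle\big\}.
\end{equation}
The maximizer $z=G_tw_e$ satisfies $|z|\le t^{-2}$ and $\langle z,Kz\rangle\le t^{-2}$. We first show that $\Var a\to0$.

The resolvent identity shows that $J\mapsto G_t$ is $t^{-3}$-Lipschitz in operator norm. Hence, given $S$, each $\langle w_{e'},z\rangle$ is an $O(N^{-1/2})$-Lipschitz function of $(F,g)$. In particular $\Var(a|S)=O(1/N)$. If $e'=(j,k)\ne e$, then $\langle w_{e'},z\rangle$ has mean zero given $S$. Indeed it is odd in $f_j$ when $j\neq i$, and odd in column $k$ of $X$ when $k\neq l$. Gaussian concentration now gives $\EE\max_{e'\ne e}\langle w_{e'},z\rangle^4\to0$.

Let $a^{e'}$ be the value of $a$ after resampling whether $e'\in S$. Using the old maximizer in (\ref{eq:var}),
\[
a-a^{e'}\le\frac{(f_j\cdot z_k)^2}{N}+\frac{2|g_{e'}|\,|z_k|\,|zx_j|}{N}+\frac{g_{e'}^2|z_k|^2}{N}.
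\]
Square each term and sum over $e'\neq e$. Without truncation, the first gives at most $\max_{e'\neq e}\langle w_{e'},z\rangle^2\,\|F\|^2|z|^2/N$. The other two give $O((1+\max g_{e'}^4)/N)$, because $\sum_j|zx_j|^2\le Nt^{-2}$. The Efron--Stein inequality \cite{BLM} yields
\[
\Var a\le\EE\Var(a|S)+\sum_{e'\ne e}\EE(a-a^{e'})_+^2\to0 .
\]

Let $\bar a$ be the mean of $a$, which does not depend on $e$, and let $q=1/(1+\bar a)$. Now insert $e$ into $S$. Switching on the element $X_e$ changes $a$ by $O(|g_e|/\sqrt N)$. Adding the column $w_e$ to $J$ then replaces $a$ by $a/(1+a)$. Therefore $(Q_t)_{ee}-q\to0$ in $L^1$ given $e\in S$, and $\EE\langle w_e,G_tw_e\rangle\le\bar a+o(1)$ without conditioning.

Put $\gamma=\EE\tr G_t/N^2\le C/t^2$ and $T=\EE\tr Q_t/N^2$. By (F1), $\sum_ew_ew_e^T\succeq c$, where the sum runs over all $NP$ positions. Hence $\bar a\ge c\gamma-o(1)$, and $q\le C/\gamma$ for large $N$. Again by (F1), $|A|^2\le C|B|^2+C|J(A,B)|^2$. Averaging this over a centered Gaussian $(A,B)$ of covariance $Q_t$ gives
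\[
\tr Q_t\le C\sum_{e\in S}(Q_t)_{ee}+Ct^2MP .
\]
Thus $T\le C(q+t^2)+o(1)\le C/\gamma+o(1)$. By (\ref{eq:index}), $T-\delta=t^2\gamma+o(1)$. It follows that $T(T-\delta)\le Ct^2+o(1)$, which gives both trace bounds. Finally, $\rho\pi q\le T+o(1)$.
\end{IEEEproof}

The constants in this proof are locally uniform in $\alpha$ and $\pi$. Since $\Lambda'(t)=t\tr G_t$, integration gives, for fixed $0<s\le t\le1$,
\begin{equation}\label{eq:logdet}
\EE[\Lambda(t)-\Lambda(s)]\le\big(Ct+\delta_-\log(1/s)+o(1)\big)N^2 .
\end{equation}

\subsection{The determinant at zero noise}
To treat $\Delta=0$ we need (\ref{eq:logdet}) at $s=0$, where a few very small singular values could matter. We remove them using a small reserve of the terms $K_i$.

\begin{lemma}\label{lem:kill}
There is $c_1=c_1(\alpha,\rho)>0$ with the following property. Let $\mathcal N$ be a fixed space of $M\times P$ matrices, of dimension $k\ge1$. The compression of $K_i$ to $\mathcal N$ has, in expectation, at least $c\sqrt k$ eigenvalues above $c_1k/N^2$.
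\end{lemma}

\begin{IEEEproof}
Take an orthonormal basis $z^1,\dots,z^k$ of $\mathcal N$. Put $T_1=\sum_az^a(z^a)^T$ and $T_2=\sum_a(z^a)^Tz^a$, both of trace $k$. We claim that
\begin{equation}\label{eq:claim}
\tr\min(T_j,\sqrt k)\ge k/2\quad\text{for $j=1$ or $j=2$,}
\end{equation}
where the minimum is applied to the eigenvalues. Let $\Pi$ be the spectral projection of $T_1$ on $(\sqrt k,\infty)$. Its rank is at most $\sqrt k$. If $\tr\Pi T_1\le k/2$, then $j=1$ works. Otherwise, $T_2$ dominates $\sum_a(z^a)^T\Pi z^a$. This matrix has trace above $k/2$, and norm at most $\operatorname{rank}\Pi$ by Bessel's inequality. So $j=2$ works.

If $j=1$, put $\Gamma=\sum_a(z^ax_i)(z^ax_i)^T$, whose mean is $\rho T_1$. If $j=2$, put $\Gamma=\sum_a(z^a)^Tf_if_i^Tz^a$, whose mean is $T_2$. The entries of $\Gamma$ are quadratic forms in $x_i$ or $f_i$. Their coefficients are the entries of the projection on $\mathcal N$. By (F3), $\EE|\Gamma-\EE\Gamma|^2\le6k$.

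Choose a symmetric contraction $\Omega$ with $\Omega T_j\Omega=\min(T_j,\sqrt k)$. Then $\EE\tr\Omega\Gamma\Omega\ge\rho k/2$ and $\EE|\Omega\Gamma\Omega|^2\le7k^{3/2}$. Let $\psi(y)=y/(1+y)\ge y-y^2$ and $\beta=\rho/(28\sqrt k)$. We obtain
\[
\EE\tr\psi(\beta\Gamma)\ge\EE\tr\psi(\beta\,\Omega\Gamma\Omega)\ge\rho^2\sqrt k/112 .
\]
If $j=1$, the first quadratic form in (\ref{eq:K}), restricted to $\mathcal N$, has the same nonzero eigenvalues as $\Gamma$. If $j=2$, the second form has those of the principal submatrix $\Gamma_I$, where $I=\{l:(i,l)\in S\}$. By Schur complementation, $\tr\psi(\beta\Gamma_I)\ge\sum_{l\in I}\psi(\beta\Gamma)_{ll}$, and $I$ is independent of $\Gamma$.

In both cases the compression $\tilde K$ of $K_i$ satisfies $\EE\tr\psi(\beta N\tilde K)\ge\rho^3\sqrt k/112$. Its rank is at most $M+P$, so its eigenvalues below $c_1k/N^2$ contribute at most $Cc_1\sqrt k$. Each other eigenvalue contributes at most one. Take $c_1$ small.
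\end{IEEEproof}

\begin{lemma}\label{lem:zero}
Let $\pi<\pi^*$ and fix $t\in(0,1]$. There is a set $\mathcal G$ of supports such that $\PP(S\in\mathcal G)\to1$ and
\[
\EE\big[\mathbf 1_{S\in\mathcal G}\,(\Lambda(t)-\Lambda(0))\big]\le(Ct+o(1))N^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $K'=\sum_{i\le(1-\epsilon)N}K_i$. Fix $\epsilon\le t^3$ so small that Lemma~\ref{lem:dens} applies to this smaller model, still with a positive value of $\delta$. Fix $0<s\le t/2$ and put $\omega=2s^2\tr(K'+s^2)^{-1}$. Then $\EE\omega\le(Cs+o(1))N^2$.

Obtain $K^{(0)}$ from $K'$ by setting the eigenvalues below $s^2$ to zero. Write $\det'$ for the product of the nonzero eigenvalues. The kernel of $K^{(0)}$ has dimension $k_0\le\omega$, and
\[
\log{\det}'K^{(0)}\ge\log\det(K'+s^2)-\omega .
\]

We add the remaining terms one at a time. Suppose $K^{(j)}$ has kernel $\mathcal N$ of dimension $k_j\geq1$, and write the next term as $K_i=UU^T$. Let $\mathcal V\subset\mathcal N$ be spanned by the eigenvectors counted in Lemma~\ref{lem:kill}, and let $\Pi$ project on $U^T\mathcal V$. Set $K^{(j+1)}=K^{(j)}+U\Pi U^T\preceq K^{(j)}+K_i$. The added term vanishes on $\mathcal N\ominus\mathcal V$, and has the same compression to $\mathcal V$ as $K_i$. Hence the new kernel is $\mathcal N\ominus\mathcal V$. A Schur complement on $\mathcal N^\perp\oplus\mathcal V$ gives
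\[
{\det}'K^{(j+1)}\ge(c_1k_j/N^2)^{k_j-k_{j+1}}\,{\det}'K^{(j)} .
\]
The total loss in $\log\det'$ is at most $\sum_{m=1}^{k_0}\log(N^2/c_1m)\le CN\sqrt{k_0}$.

By Lemma~\ref{lem:kill}, $\sqrt{k_j}$ decreases by at least $c$ in conditional expectation, as long as $k_j\ge1$. Let $\mathcal E$ be the event that the kernel is exhausted within the available steps. Then $\PP(\mathcal E^c)\le C\sqrt s/\epsilon+o(1)$. On $\mathcal E$,
\[
2(\Lambda(t)-\Lambda(0))\le\frac{\tr(K-K')}{t^2}+\log\frac{\det(K'+t^2)}{\det(K'+s^2)}+\omega+CN\sqrt\omega .
\]
The terms on the right are nonnegative. By (\ref{eq:logdet}) their sum has mean at most $C(\epsilon/t^2+t+\sqrt s+o(1))N^2$. Letting $s\to0$ slowly with $N$, we obtain events with
\[
\PP(\mathcal E)\to1,\qquad \EE[\mathbf 1_{\mathcal E}(\Lambda(t)-\Lambda(0))]\le(Ct+o(1))N^2 .
\]

It remains to replace $\mathcal E$ by an event that depends only on $S$. Choose $b_N\to\infty$ with $b_N^2\PP(\mathcal E^c)\to0$, and let
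\[
\mathcal G=\big\{S:\ \EE[e^{\Lambda(0)/MP}\,|\,S]\ge e^{-b_N}\big\}.
\]
Since $\Lambda(t)\ge MP\log t$, the variable $\Lambda(0)/MP$ is bounded below in probability. Markov's inequality then gives $\PP(S\in\mathcal G)\to1$. Given $S$, $\det K$ is a polynomial of degree at most $2MP$ in $(F,g)$. For $S\in\mathcal G$, (F4) gives $\PP(\Lambda(0)/MP\le-b_N-y\,|\,S)\le Ce^{-y}$. Also $\Lambda(t)\le\tr K$. Thus $\mathbf 1_{S\in\mathcal G}(\Lambda(t)-\Lambda(0))$ has $L^2$ norm $O(b_NN^2)$. By Cauchy--Schwarz, its integral over $\mathcal E^c$ is $o(N^2)$.
\end{IEEEproof}

\section{The lower bound}\label{sec:low}
We denote Shannon entropy by $H$ and differential entropy by $h$. Lebesgue measure is normalized so that the standard Gaussian density is $e^{-|z|^2/2}$. A subscript $S$ means conditioning on a fixed value of the support.

Let $\mathcal W$ be an independent standard Brownian motion in $\RR^{MN+NP}$. Put $\theta^s=\theta+\mathcal W_{s^2}$, a noisy copy of \emph{all} the coordinates of $\theta$, and $\bar s=s/\sqrt{1+s^2}$. Given $S$, the active coordinates decompose as
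\begin{equation}\label{eq:dec}
\theta=\bar\theta+\bar s\,w,\qquad \bar\theta=\theta^s/(1+s^2),
\end{equation}
where $w$ is standard Gaussian and independent of $\theta^s$. The coordinates of $\bar\theta$ are iid $\mathcal N(0,1-\bar s^2)$. Both vectors are extended by zero outside the active coordinates. We use the I-MMSE formula \cite{GSV} in the form
\begin{equation}\label{eq:immse}
I(\theta;\theta^\lambda|Y,\theta^\sigma)=\int_\lambda^\sigma\mmse(\theta|Y,\theta^s)\,\frac{ds}{s^3},\qquad\lambda<\sigma .
\end{equation}

\subsection{Entropy of the data when the support is known}
\begin{lemma}\label{lem:known}
Let $b=\bar\lambda\le1/2$, $0<\Delta\le b^4$ and $t^2\ge2b^2$. For every $S$,
\[
h_S(Y|\theta^\lambda)\ge MP\big(\tfrac12+\log b-2b^2\big)+\EE_S\big[2\Lambda(\sqrt\Delta)-\Lambda(t)\big].
\]
\end{lemma}

\begin{IEEEproof}
Take $s\le\lambda$ and write $r=\bar s$. By (\ref{eq:dec}),
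\begin{equation}\label{eq:lin}
Y-\mu(\bar\theta)=r\bar Jw+r^2\mu(w)+\sqrt\Delta Z ,
\end{equation}
where $\bar J$ is the Jacobian at $\bar\theta$ and has the law of $\sqrt{1-r^2}\,J$. The entries of $\mu(w)$ have variance at most one, and are uncorrelated with each other and with $w$. The best linear estimator of $w$ therefore gives
\[
\mmse_S(\theta|Y,\theta^s)\le r^2\,\EE_S\tr\Big(1+\frac{r^2\bar J^T\bar J}{\Delta+r^4}\Big)^{-1}.
\]
Without $Y$ the error is $n_Sr^2$. Subtract the I-MMSE formulas with and without $Y$, and use $ds/s^3=dr/r^3$. This gives
\[
I_S(\theta;Y|\theta^\lambda)\ge\EE_S\sum_\nu\int_0^b\frac{\nu r\,dr}{\Delta+\nu r^2+r^4},
\]
where $\nu$ runs over the $MP$ eigenvalues of $(1-b^2)K$. With $V=\Delta+\nu b^2+b^4$, the integral equals
\[
\frac12\log\frac V\Delta-\int_0^{b^2}\frac{y\,dy}{\Delta+\nu y+y^2}\ \ge\ \frac12\log\frac V\Delta-\log\frac V{\Delta+\nu b^2},
\]
where we used $\Delta\ge\Delta y/b^2$. Now add $h(Y|\theta)=\frac{MP}2(1+\log\Delta)$. Each eigenvalue contributes at least $\frac12+\log(\Delta+\nu b^2)-\frac12\log V$. For $\nu=(1-b^2)\nu_0$ we have $\Delta+\nu b^2\ge b^2(1-b^2)(\nu_0+\Delta)$ and $V\le b^2(\nu_0+t^2)$. Summing proves the lemma.
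\end{IEEEproof}

\subsection{Deleting the small coefficients}
Let $p_v(\cdot|\theta^\sigma)$ be the conditional density of $\mu(\theta)+\sqrt vZ$ given $\theta^\sigma$. We evaluate it at the true data $Y$, whose noise variance is $\Delta$.

\begin{lemma}\label{lem:prune}
Suppose that $\sigma^2\le\tau\le t\le\sigma\le1/2$, that $\tau^3=\sigma^2t^2$ and that $|\delta|\le t$. Put $v=\bar\sigma^2t^2$. Uniformly in $\Delta\le\tau^3$,
\[
\EE\log\frac{p_v(Y|\theta^\sigma)}{\PP(S|\theta^\sigma)}\ge-MP\big(\tfrac12+\log\bar\sigma\big)-\EE\Lambda(t)+\big(c\tau\log(1/\sigma)-Ct-o(1)\big)N^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $S_1=\{e:|X_e|>\tau\}$. Write $X=X_1+X_2$, where $X_1$ is the restriction of $X$ to $S_1$. The density $p_v$ is a mixture over supports. Keeping only the term of $S_1$,
\[
p_v(Y|\theta^\sigma)\ge\PP(S_1|\theta^\sigma)\,p_v(Y|S_1,\theta^\sigma).
\]

\emph{The gain.} Given its noisy value $\tilde x$, an element of $X$ has log-odds of being zero at least $\log\frac{1-\rho}{\rho\sigma}-\frac{\tilde x^2}{2\sigma^2}$. A deleted element has $\EE\tilde x^2\le2\sigma^2$. The expected number of deleted elements lies between $c\tau N^2$ and $C\tau N^2$. Hence
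\begin{equation}\label{eq:gain}
\EE\log\frac{\PP(S_1|\theta^\sigma)}{\PP(S|\theta^\sigma)}\ge\big(c\tau\log(1/\sigma)-C\tau\big)N^2 .
\end{equation}

\emph{A variational bound on the cost.} Let $\theta_1=(F,X_1)$. Let $J_1$ be the Jacobian at $\theta_1$ for the support $S_1$. In this proof $G_1,Q_1,\Lambda_1$ denote the associated quantities at the parameter $t$, and $\bar\theta$ is $\theta^\sigma/(1+\sigma^2)$ restricted to the active coordinates of $S_1$. Put
\[
\xi=Y-\mu(\theta_1)=\frac{FX_2}{\sqrt N}+\sqrt\Delta Z,\qquad u=J_1^TG_1\xi+\bar\sigma Q_1^{1/2}\zeta ,
\]
with an independent standard Gaussian vector $\zeta$. The density $p_v(Y|S_1,\theta^\sigma)$ is an integral against the prior $\mathcal N(\bar\theta,\bar\sigma^2)$. Apply the Gibbs variational inequality to it, with the law of $\theta_1+u$ over $\zeta$ as trial distribution:
\begin{align*}
-\log p_v(Y|S_1,\theta^\sigma)\le{}&\frac{\tr Q_1-n_{S_1}-\log\det Q_1}2+\frac{|\theta_1-\bar\theta+J_1^TG_1\xi|^2}{2\bar\sigma^2}\\
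&+\frac{MP}2\log v+\frac{\EE_\zeta|\xi-J_1u-\mu(u)|^2}{2v}.
\end{align*}
Given $(\theta_1,\bar\theta)$, the entries of $(X_2,Z,\zeta)$ are independent and symmetric. The terms $\langle\theta_1-\bar\theta,J_1^TG_1\xi\rangle$ and $\langle\xi-J_1u,\mu(u)\rangle$ are odd in these variables, so they have mean zero. We also have the identities
\begin{gather*}
\frac{\EE_\zeta|\xi-J_1u|^2}v=\frac{t^2|G_1\xi|^2}{\bar\sigma^2}+n_{S_1}-\tr Q_1,\qquad
|J_1^TG_1\xi|^2+t^2|G_1\xi|^2=\langle\xi,G_1\xi\rangle,\\
-\tfrac12\log\det Q_1+\tfrac{MP}2\log v=\Lambda_1+MP\log\bar\sigma .
\end{gather*}
Finally, $\EE|\theta_1-\bar\theta|^2\le\bar\sigma^2\EE n_S$ by (\ref{eq:dec}), since $S_1\subset S$. Altogether,
\begin{equation}\label{eq:cost}
-\EE\log p_v(Y|S_1,\theta^\sigma)\le MP\log\bar\sigma+\frac{\EE n_S}2+\EE\Lambda_1+\frac{\EE\langle\xi,G_1\xi\rangle}{2\bar\sigma^2}+\frac{\EE|\mu(u)|^2}{2v}.
\end{equation}
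Here $\EE n_S\le MP+(t+o(1))N^2$. We bound the last three terms, omitting additive errors $o(N^2)$.

\emph{Comparison with $J$.} The entries of $X_2$ are iid, bounded and centered, with variance at most $\tau^3$. Thus $\|X_2\|\le C\tau^{3/2}\sqrt N\le Ct\sqrt N$ with probability tending to one \cite{BS}. On this event $|Ju'|\le|J_1u'|+Ct|u'|$ for every $u'$ supported on the active coordinates of $S_1$. The inverse of a principal submatrix of a positive matrix is dominated by the same submatrix of the inverse. Therefore
\begin{equation}\label{eq:Qcomp}
Q_1\preceq C\cdot(\text{the principal submatrix of $Q_t$ on these coordinates}).
\end{equation}

Let $J_X$ be the map $A\mapsto AX/\sqrt N$, and define $J_{X_1}$ and $J_{X_2}$ likewise. Then $J_1J_1^T-K\preceq J_{X_1}J_{X_1}^T-J_XJ_X^T$. By concavity of $\log\det$,
\[
\Lambda_1-\Lambda(t)\le|G_t^{1/2}J_X|\,|G_t^{1/2}J_{X_2}|+\tfrac12|G_t^{1/2}J_{X_2}|^2 .
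\]
We have $|G_t^{1/2}J_X|^2\le MP$. Lemma~\ref{lem:dens} gives $\EE|G_t^{1/2}J_{X_2}|^2\le C\tau^3N^2/t\le Ct^2N^2$. Hence $\EE\Lambda_1\le\EE\Lambda(t)+CtN^2$.

\emph{The residual.} Given $\theta_1$, the covariance of $\xi$ is at most $C\tau^3$, by (F1). Lemma~\ref{lem:dens}, together with (\ref{eq:Qcomp}) and with (\ref{eq:index}) for $J_1$, gives
\[
t^2\,\EE\tr G_1\le C(t+\tau+|\delta|)N^2\le CtN^2 .
\]
The fourth term of (\ref{eq:cost}) is thus at most $C\tau^3N^2/(\sigma^2t)=CtN^2$.

\emph{The nonlinear term.} Write $u=(A,B)$, with $A_i$ the columns of $A$ and $B_i$ the rows of $B$. Change the signs of $f_i$, of row $i$ of $X_2$, and of the entries of $\zeta$ indexed by row $i$ of $S_1$. This preserves the law of $(F,X_1,X_2,Z,\zeta)$ and the value of $\xi$. It changes $B_i$ into $-B_i$ and fixes the rest of $u$. The cross terms in $|AB|^2$ therefore have mean zero:
\[
\EE|\mu(u)|^2=\frac1N\sum_i\EE\,|A_i|^2|B_i|^2 .
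\]
Given $\theta_1$, the vector $u$ is centered. Its covariance is at most $C\sigma^2Q_1$, because $J_1^TG_1^2J_1\preceq Q_1/t^2$ and $\tau^3=\sigma^2t^2$. Moreover, $|A_i|^2$ and $|B_i|^2$ are quadratic forms in $(X_2,Z,\zeta)$ of rank $O(N)$ and norm $O(1)$. By (F3) their conditional covariance is $O(N)$.

Let $Q^{A_i}$ and $Q^{B_i}$ be the corresponding diagonal blocks of $Q_t$. We have $\tr Q^{A_i}\le M$. By Lemma~\ref{lem:dens}, $\tr Q^{B_i}\le Pq$ up to an error that is $o(N)$ in $L^1$. With (\ref{eq:Qcomp}) we obtain
\[
\EE|\mu(u)|^2\le\frac{C\sigma^4}N\sum_i\EE\big[\tr Q^{A_i}\tr Q^{B_i}\big]\le C\sigma^4q\,\EE\tr Q_t\le C\sigma^4t^2N^2 .
\]
The last term of (\ref{eq:cost}) is thus at most $C\sigma^2N^2\le CtN^2$. Combining (\ref{eq:gain}) and (\ref{eq:cost}) proves the lemma.
\end{IEEEproof}

\subsection{From information to mean-squared error}
\begin{lemma}\label{lem:comp}
Let $\mathcal D$ be any data that include $Y$, and let $D_{\mathcal D}$ and $E_{\mathcal D}$ be the Bayes errors given $\mathcal D$. Uniformly in $\mathcal D$,
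\[
E_{\mathcal D}\le C(D_{\mathcal D}+\Delta)+o(1),\qquad D_{\mathcal D}\le C(E_{\mathcal D}+\Delta)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
Draw $(\hat F,\hat X,\hat Z)$ from the posterior given $\mathcal D$. This triple has the law of $(F,X,Z)$. We have $\EE|F-\hat F|^2=2MND_{\mathcal D}$ and $\EE|X-\hat X|^2=2NPE_{\mathcal D}$. Both triples produce $Y$, so
\[
F(X-\hat X)+(F-\hat F)\hat X=\sqrt{N\Delta}\,(\hat Z-Z).
\]
With high probability every column of $\hat X$ has at most $\rho'N$ nonzero elements. Apply (F2) to the at most $P2^N$ subspaces spanned by one column of $X$ and at most $\rho'N$ coordinate vectors. Together with (F1), this shows that $|F(X-\hat X)|$ is within constant factors of $\sqrt N|X-\hat X|$. By (F1), $|(F-\hat F)\hat X|$ is within constant factors of $\sqrt N|F-\hat F|$. Both inequalities follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
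Set
\[
\sigma^2=\bar\eta,\quad L=\log(1/\sigma),\quad\lambda=\sigma^2,\quad\tau=\kappa^2\sigma^2L^2,\quad t=\kappa^3\sigma^2L^3=\kappa^3\Sigma/8 .
\]
The small constant $\kappa$ is fixed below. After that, $\eta_0$ and the constant $c$ of the theorem are taken small enough in terms of $\kappa$.

In case (ii) we then have $|\delta|\le\delta_-\log(1/\Delta)\le t$. In case (i), revealing $Z$ and adding samples can only help the estimator, so we may assume $\Delta=0$ and $0<\delta\le t$. In both cases (\ref{eq:range}) holds. We shall prove that
\begin{equation}\label{eq:main}
\mathcal I:=I(\theta;\theta^\lambda|Y,\theta^\sigma)\ge(t-o(1))N^2 .
\end{equation}
In case (i) it is enough to prove this uniformly in $0<\Delta\le\sigma^{10}$. Indeed, at fixed $N$, $\mathcal I$ is continuous at $\Delta=0$. This follows from (\ref{eq:immse}) and martingale convergence, if the noise is realized as a Brownian motion at time $\Delta$. So let $0<\Delta\le\sigma^{10}$. The hypotheses of Lemmas~\ref{lem:known} and \ref{lem:prune} then hold.

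Expanding $I(\theta;S,\theta^\lambda|Y,\theta^\sigma)$ by the chain rule in both orders gives
\[
\mathcal I+H(S|\theta^\lambda)\ge\EE\big[-\log\PP(S|Y,\theta^\sigma)+I_S(\theta;\theta^\lambda|Y,\theta^\sigma)\big].
\]
Both terms in the bracket are nonnegative, so we may multiply them by an indicator $\chi$ depending on $S$. Take $\chi=\mathbf 1_{S\in\mathcal G}$ from Lemma~\ref{lem:zero} in case (i), and $\chi=1$ in case (ii). By Bayes' rule and (\ref{eq:dec}),
\begin{align*}
-\log\PP(S|Y,\theta^\sigma)&=\log\frac{p_\Delta(Y|\theta^\sigma)}{\PP(S|\theta^\sigma)}-\log p_\Delta(Y|S,\theta^\sigma),\\
I_S(\theta;\theta^\lambda|Y,\theta^\sigma)&=n_S\log(\bar\sigma/\bar\lambda)-h_S(Y|\theta^\sigma)+h_S(Y|\theta^\lambda).
\end{align*}
Given $S$, the last term of the first line has mean $h_S(Y|\theta^\sigma)$, and cancels in the sum. Also $\EE[\chi\log(p_v/p_\Delta)]\le\EE[p_v/p_\Delta]=1$, with both densities evaluated at $(Y|\theta^\sigma)$. Hence
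\[
\mathcal I+H(S|\theta^\lambda)+1\ge\EE\,\chi\Big[\log\frac{p_v(Y|\theta^\sigma)}{\PP(S|\theta^\sigma)}+n_S\log\frac{\bar\sigma}{\bar\lambda}+h_S(Y|\theta^\lambda)\Big].
\]

Insert Lemma~\ref{lem:known}, writing $2\Lambda(\sqrt\Delta)-\Lambda(t)=\Lambda(t)-2[\Lambda(t)-\Lambda(\sqrt\Delta)]$. We keep $\chi$ on this last difference. On the other terms it can be dropped at a cost $o(N^2)$, uniformly in $\Delta$. This is because $\log p_v\le-\frac{MP}2\log v$, while $\log\PP(S|\theta^\sigma)$, $n_S$ and $\Lambda(t)$ have $L^2$ norm $O(N^2)$. Now apply Lemma~\ref{lem:prune}. The terms $\EE\Lambda(t)$ cancel, and we are left with
\[
\frac{\mathcal I+H(S|\theta^\lambda)}{N^2}\ge c\tau L-Ct+\delta\log\frac{\bar\sigma}{\bar\lambda}-\frac2{N^2}\EE\,\chi\big[\Lambda(t)-\Lambda(\sqrt\Delta)\big]-o(1).
\]

The term in $\delta$ is at least $-\delta_-\log(1/\Delta)\ge-t$. The next term is at least $-Ct-o(1)$, by Lemma~\ref{lem:zero} in case (i) and by (\ref{eq:logdet}) in case (ii). Thresholding $\theta^\lambda$ at $2\lambda\sqrt{\log(1/\lambda)}$ misclassifies each position with probability at most $C\lambda\sqrt L$. Fano's inequality then gives $H(S|\theta^\lambda)\le C\sigma^2L^{3/2}N^2\le tN^2$. Since $\tau L=t/\kappa$, we find $\mathcal I/N^2\ge(c/\kappa-C)t-o(1)$, with $c$ and $C$ independent of $\kappa$. Taking $\kappa$ small proves (\ref{eq:main}).

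For finite $\eta$, realize $\sqrt{1+\eta}\,F'$ as the $F$ part of $\theta^{\sqrt\eta}$. Conditioning also on $F'$ then leaves $\mathcal I$ unchanged. Let $\mathcal A$ be the advice, with $H(\mathcal A)\le tN^2/2$. It is generated from $(\theta,Z,F')$ independently of the rest of $\mathcal W$. Let $\mathcal D$ consist of all the estimator's data, including $\mathcal A$, together with $\theta^\sigma$. The chain rule and the I-MMSE formula give
\[
\mathcal I\le H(\mathcal A)+I(\theta;\theta^\lambda|\mathcal D)\le\frac{tN^2}2+\frac{\mmse(\theta|\mathcal D)}{2\lambda^2}.
\]
Thus $\alpha D_{\mathcal D}+\pi E_{\mathcal D}\ge\sigma^4t-o(1)$. Since $\Delta\le\sigma^{10}$, Lemma~\ref{lem:comp} shows that each of the two errors is at least $c\sigma^4t-o(1)$. This proves (\ref{eq:low}) and the statement on advice.

Finally take $\Delta=0$ and $\eta\le\eta_0$, and let $D(y)$ be the error for the uncertainty $y$. By Lemma~\ref{lem:comp}, $\mmse(\theta|Y,\theta^s)\le(CD(s^2)+o(1))N^2$. Then (\ref{eq:immse}) and (\ref{eq:main}) give $\int_{\eta^2}^\eta D(y)y^{-2}dy\ge c\Sigma-o(1)$. The integrands are uniformly bounded. Taking the upper limit in $N$ and then letting $\pi\uparrow\pi^*$ proves (\ref{eq:area}).
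\end{IEEEproof}

\section{Recovery beyond the critical window}\label{sec:up}
We prove Theorem~\ref{th:up}. Put $\ell=\log(1/\Delta)\ge R$, with $R$ large. After discarding samples we may assume $\pi=\pi^*+R/\ell$, so that (\ref{eq:range}) holds and $\delta\ell=-(\alpha-\rho)R$.

\subsection{A new sample carries little information}
Let $h_p$ be the entropy of the first $p$ columns of $Y$, and let $P^*=\lfloor\pi^*N\rfloor$. Apply Lemma~\ref{lem:known} with $b=1/2$ and $t=1$, and (\ref{eq:logdet}) with $\delta=0$. Since $\Lambda(1)\ge0$, we get $h_{P^*}\ge-CN^2$ for large $N$, with $C$ independent of $\Delta$.

Next choose $s$ with $\bar s^2=\Delta$. The entries of (\ref{eq:lin}) then have mean square at most $4\Delta$. Therefore
\[
h_P\le H(S)+I(\theta;\theta^s|S)+h(Y|S,\theta^s)\le(\delta\ell/2+C)N^2 .
\]
The columns are exchangeable, so the increments of $h_p$ are nonincreasing. A new sample $y$ thus satisfies
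\begin{equation}\label{eq:new}
h(y|Y)\le\frac{h_P-h_{P^*}}{P-P^*}\le\Big(-\frac{\alpha-\rho}2+\frac CR\Big)N\ell .
\end{equation}
Let $T$ be the support of its signal, and $F_T$ the corresponding columns of $F$. Given $(F,T)$, the sample is Gaussian with covariance $F_TF_T^T/N+\Delta$. By (F2),
\begin{equation}\label{eq:newF}
h(y|F,T)\ge-\frac{\alpha-\rho}2N\ell-CN .
\end{equation}

\subsection{Estimating the span of a support}
Draw $\hat F$ from the posterior given $(Y,T,y)$. Let $\Pi$ and $\hat\Pi$ project on the ranges of $F_T$ and $\hat F_T$. The matrices $F$ and $\hat F$ are conditionally iid, so $I(y;F,\hat F|Y,T)\le2I(y;F|Y,T)$. With (\ref{eq:new}) and (\ref{eq:newF}),
\[
h(y|F,\hat F,T)\ge2h(y|F,T)-h(y|Y)\ge\Big(-\frac{\alpha-\rho}2-\frac CR\Big)N\ell .
\]
Put $V=2-\Pi-\hat\Pi$. As $(\hat F,T,y)$ has the law of $(F,T,y)$, we have $\EE\,y^T(1+V/\Delta)y\le CN$. Comparison with the Gaussian density of inverse covariance $1+V/\Delta$ gives
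\[
h(y|F,\hat F,T)\le CN-\tfrac12\EE\log\det(1+V/\Delta).
\]
For $\nu\in[0,2]$ we have $\log(1+\nu/\Delta)\ge\ell\min(\nu,1)\ge\ell\,(\nu/2+\nu(2-\nu)/4)$. Also $V(2-V)=(\Pi-\hat\Pi)^2$. The logarithm of the determinant is thus at least $\ell\,(M-|T|+|\Pi-\hat\Pi|^2/4)$. Comparing the two bounds on the entropy,
\begin{equation}\label{eq:proj}
2\mmse(\Pi|Y,T,y)=\EE|\Pi-\hat\Pi|^2\le CN/R .
\end{equation}

\subsection{Estimating the columns}
Fix $\epsilon>0$ and an integer $m$ with $2/m<\min(\rho,\rho'-\rho)$. Give the columns of $F$ independent uniform labels in $\RR/\mathbb Z$. Let $T(j,a)$ be the set of columns with label in $[j/m,j/m+a)$, and let $\Pi(j,a)$ project on their span. Each of the $m$ sets $T(j,\rho)$ has the law of $T$. Let $\mathcal D$ consist of $Y$, the labels, and one new sample on each of these $m$ supports. Given $\mathcal D$, each $\Pi(j,\rho)$ can be estimated as in (\ref{eq:proj}).

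For $2/m\le a\le\rho$ we have $T(j,a)\cap T(j-1,a)=T(j,a-1/m)$. With high probability the union of the two sets has at most $\rho'N$ elements. By (F1) and (F2), the corresponding columns have condition number at most $C$. The nonzero principal angles between the two spans are then bounded below, so
\[
\big\|\big(\Pi(j,a)\Pi(j-1,a)\big)^k-\Pi(j,a-1/m)\big\|\le(1-c)^k .
\]
Iterate from $a=\rho$ down to a value $a_0\in[1/m,2/m)$. Each $\Pi_j=\Pi(j,a_0)$ is approximated in operator norm, to any prescribed accuracy, by a product of the $\Pi(j',\rho)$. The length of this product does not depend on $N$, $R$ or $\Delta$. Replace each factor by its conditional mean given $\mathcal D$. These means are contractions, so the Frobenius errors add. For $R$ large in terms of $m$ and $\epsilon$, (\ref{eq:proj}) yields estimates $\tilde\Pi_j$ with $\sum_j\EE|\tilde\Pi_j-\Pi_j|^2\le\epsilon N$.

Let $F^{[y]}$ be the $F$ part of $\theta^{\sqrt y}$. For $i\in T(j,1/m)$, estimate $f_i$ by applying $\tilde\Pi_j$ to column $i$ of $F^{[2\eta]}$. We have $\Pi_jf_i=f_i$, and $\Pi_j$ has rank at most $3N/m$ with high probability. Hence
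\[
\mmse(F|\mathcal D,F^{[2\eta]})\le C(1+\eta)(\epsilon+1/m)N^2 .
\]
The labels are independent of $F$, and the $m$ new samples carry only $O(N)$ information about it. The I-MMSE formula, applied twice, gives
\[
\frac{MND}{4\eta}\le I(F;F^{[\eta]}|Y,F^{[2\eta]})\le O(N)+\frac{\mmse(F|\mathcal D,F^{[2\eta]})}{4\eta}.
\]
So $\limsup_ND\le C(1+\eta)(\epsilon+1/m)$, which can be made arbitrarily small. Lemma~\ref{lem:comp} gives the same conclusion for $E$. This proves Theorem~\ref{th:up}.

\section{Finite-size error}\label{sec:floor}
Theorem~\ref{th:floor} is a van Trees inequality \cite{GL} along the scaling symmetry of one column. Fix $i$ and write $f=f_i$ and $x=x_i$. Let $k$ be the number of nonzero elements of $x$, and let $\tilde f=f+\sqrt\eta\,w$ be column $i$ of $\sqrt{1+\eta}\,F'$.

Consider the flow $(f,x)\mapsto(e^sf,e^{-s}x)$, with $S$, $Z$, $F'$ and the other columns and rows held fixed. It does not change the data. The relevant factor of the joint density is $\exp(-|f|^2/2-|x|^2/2-|\tilde f-f|^2/2\eta)$, and the flow has divergence $M-k$. Write $\dot\phi$ for the derivative of a function $\phi$ along the flow. Integration by parts along the orbits gives $\EE\dot\phi=\EE[\phi\,\Psi]$, where
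\[
\Psi=(|f|^2-M)-(|x|^2-k)-\frac{f\cdot w}{\sqrt\eta},\qquad\EE\Psi^2=2M+2\rho P+\frac M\eta .
\]

Let $\hat f$ be the posterior mean of $f$, and take $\phi=|f|-\hat f\cdot f/|f|$. The second term is constant along the flow, so $\dot\phi=|f|$. Also $|\phi|\le|f-\hat f|$. By Cauchy--Schwarz,
\[
\EE|f-\hat f|^2\ge(\EE|f|)^2/\EE\Psi^2 .
\]
The Gaussian Poincar\'e inequality gives $(\EE|f|)^2\ge M-1$, which proves the bound on $D$.

For $E$, take $\phi=|x|-\hat x\cdot x/|x|$, with $\phi=0$ when $x=0$. Then $\dot\phi=-|x|$. H\"older's inequality gives $(\EE|x|)^2\ge(\EE|x|^2)^3/\EE|x|^4\ge\rho P-3$, and the same argument applies.

\section{Perspectives}
For small $\eta$ we proved that the jump is at least of order $\eta^3\log^3(1/\eta)$, and at least of order $\eta^2\log^3(1/\eta)$ in the averaged sense of (\ref{eq:area}). We expect the second order to be exact for every small $\eta$. The constant in front of $1/\log(1/\Delta)$ also remains to be determined.

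The proof relies on the nonzero elements having a positive density at the origin. If they are bounded away from zero there is nothing to delete, and the transition may become continuous for small $\eta$. Finally, Theorem~\ref{th:floor} concerns only the norms of the columns. It does not explain why message passing fails at large $\eta$, and none of our results addresses the computational threshold.

\end{document}
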